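\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\ty}{\widetilde{\mathbf{y}}}
\newcommand{\tk}{\tilde{k}}
\newcommand{\vD}{\bm{\Delta}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mH}{\mathbf{H}^{\infty}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
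\newcommand{\mW}{\mathbf{W}}

\title{A Short Proof of the Memorization Formula for Wide ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that has been trained on one set of labels can go on to memorize another. Forouzesh, Sedghi and Thiran determined how fast this happens in a wide two-layer ReLU network, by a formula in the eigenvalues and eigenvectors of a Gram matrix. Their proof rests on a global convergence theorem for gradient descent and a chain of perturbation estimates. We give a self-contained proof that consists of one lemma and one induction. It needs no convergence theorem for the network, and its only probabilistic tools are the inequalities of Markov and Chebyshev. The same proof controls the whole output vector, for all labels and all times at once, and it lowers the explicit power of the sample size $n$ in the width condition from $n^9$ to $n^5$.
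\end{abstract}

\section{Introduction}
The speed at which a trained network fits random labels carries information about the labels it has seen before. \citet{forouzesh2023} use this effect to detect the memorization of label noise. Their main theoretical result, Theorem~1 of their paper,\footnote{The numbering of their statements refers to arXiv:2212.04461.} concerns a wide two-layer ReLU network that takes $k$ gradient steps on labels $\vy$ and then $\tk$ steps on new labels $\ty$. It gives the norm of the final residual, up to an error $\epsilon$, in closed form. We call this expression the \emph{memorization formula}.

For a linear model the formula takes two lines. The difficulty is to show that the network stays close to the linear model for an unlimited number of steps, although its gradient is discontinuous. The known proof first imports the geometric decay of the loss. It then compares the Gram matrix at step $t$ with the initial one, and the initial one with its mean, and it bounds a separate remainder caused by the units that switch on or off. Finally, it unrolls the resulting errors through each of the two phases.

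Our aim is a proof from first principles that avoids most of this work. We rely on two observations. First, if the change of each ReLU during a step is written with the slope of its chord, then the step is exactly linear in the residual. Up to the factor $\vx_i^T\vx_j$, each entry of its matrix lies between two binomial proportions that are fixed at initialization. Second, the weights are controlled by the \emph{sum} of the residual norms, so no rate of decay is needed. The inequality that bounds the distance to the linear model also bounds this sum, and it therefore closes the induction and proves the theorem together.

In summary:
\begin{itemize}
\item We compare a gradient step directly with a step of the linear model, in one elementary lemma (Lemma~\ref{lem:step}).
\item We derive the memorization formula from one telescoping sum that covers both phases (Theorem~\ref{thm:main}). Appendices~\ref{app:prelim}--\ref{app:main} contain the entire proof, which quotes no result about neural networks.
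\item We check that the original theorem follows, and that the conditions on the width, the initialization and the learning rate are all relaxed (Section~\ref{sec:general}).
\end{itemize}

\textbf{Related work} The only earlier proof of the formula that we know is that of \citet{forouzesh2023}, which extends the analyses of \citet{du2019} and \citet{arora2019} for fixed labels. We keep two ideas from these works. From \citet{du2019} we take the fact that each unit moves little, so that only the few units initialized near a kink can cross it. From \citet{arora2019} we take the linear reference sequence. Chord slopes are the ReLU case of the average Jacobian of \citet{oymak2019,oymak2020}, and \citet{su2019} also bound a ReLU step from both sides and compare it with a linear iteration. Our contribution is the simplification that results from the binomial bounds on the exact step matrix and from the single induction. Appendix~\ref{app:related} gives further comparisons.

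\section{Wide Networks Follow a Linear Recursion}\label{sec:setting}
We work in the setting of \citet{forouzesh2023}. Throughout, $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix. Fix unit vectors $\vx_1,\dots,\vx_n\in\mathbb{R}^d$, let $\sigma(z)=\max\{z,0\}$, and let
\[
f_{\mW}(\vx)=\frac{1}{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\vw_r^T\vx),\qquad \mW=(\vw_1,\dots,\vw_m).
\]
The initial weights $\vw_r(0)\sim\mathcal{N}(\mathbf{0},\kappa^2\mI)$, with $0<\kappa\le1$, and the uniform signs $a_r\in\{-1,1\}$ are all independent. Only $\mW$ is trained.

Given $\vy,\ty\in[-1,1]^n$ and an integer $k\ge0$, the target at step $t$ is $\vu(t)=\vy$ if $t<k$ and $\vu(t)=\ty$ if $t\ge k$. We write $\vf(t)=(f_{\mW(t)}(\vx_i))_{i=1}^n$ for the outputs and $\ve(t)=\vf(t)-\vu(t)$ for the residual. Gradient descent on half the squared error, with learning rate $\eta$, is
\begin{equation}\label{eq:gd}
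\vw_r(t+1)-\vw_r(t)=-\frac{\eta\,a_r}{\sqrt m}\sum_{j=1}^n e_j(t)\,\ind\{\vw_r(t)^T\vx_j\ge0\}\,\vx_j .
\end{equation}
The Gram matrix $\mH$ is defined by
\[
\mH_{ij}=q_{ij}\,\vx_i^T\vx_j,\qquad
q_{ij}=\mathbb{P}_{\vw\sim\mathcal{N}(\mathbf{0},\mI)}\left(\vw^T\vx_i\ge0,\ \vw^T\vx_j\ge0\right).
\]
It has orthonormal eigenvectors $\vv_1,\dots,\vv_n$ and eigenvalues $\lambda_1,\dots,\lambda_n$. As in the original theorem, $\lambda_0=\min_i\lambda_i$ is assumed to be positive. We compare the network with the linear recursion
\begin{equation}\label{eq:linear}
\vg(0)=\mathbf{0},\qquad \vg(t+1)=\vg(t)-\eta\mH\big(\vg(t)-\vu(t)\big).
\end{equation}

\begin{proposition}[Informal]\label{prop:informal}
If the initialization is small and the network is wide, then with high probability $\vf(t)$ is close to $\vg(t)$ at every step, before and after the labels change.
\end{proposition}

The next section makes this statement precise.

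\section{Convergence Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:main}
Let $\epsilon>0$ and $0<\delta<1$, and suppose that
\begin{equation}\label{eq:hyp}
\kappa\le\frac{\epsilon}{2}\sqrt{\frac{\delta}{n}},\qquad
m\ge\frac{16\,n^3\,(3\sqrt n+\epsilon)^4}{\lambda_0^4\,\kappa^2\,\epsilon^2},\qquad
0<\eta\le\frac2n .
\end{equation}
Then, with probability at least $1-\delta$ over the initialization, the following holds simultaneously for all $\vy,\ty\in[-1,1]^n$ and all integers $k,\tk\ge0$. We have $\norm{\vf(t)-\vg(t)}\le\epsilon$ for every $t\ge0$, and in particular
\begin{equation}\label{eq:formula}
\big\lVert\vf(k+\tk)-\ty\big\rVert=
\sqrt{\sum_{i=1}^n\left[\vv_i^T\vy-\vv_i^T\ty-(1-\eta\lambda_i)^k\,\vv_i^T\vy\right]^2(1-\eta\lambda_i)^{2\tk}}\ \pm\ \epsilon .
\end{equation}
\end{theorem}

Here $\pm\epsilon$ stands for an error of absolute value at most $\epsilon$. For $\epsilon\le\sqrt n$, the width $m\ge4096\,n^5/(\lambda_0^4\kappa^2\epsilon^2)$ is sufficient. We prove the theorem in Appendix~\ref{app:main}. Table~\ref{tab:compare} shows what becomes of each part of the earlier argument.

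\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.62\textwidth}p{0.32\textwidth}@{}}
\toprule
Ingredient in \citet{forouzesh2023} & In this paper\\
\midrule
Geometric decay of the loss of the network (Corollary 1$^*$) & Not needed\\[4pt]
Concentration of the initial Gram matrix (Lemma 4$^*$), its drift in each phase (Lemmas 2$^*$ and 3), and the one-step expansion with a remainder for switching units (Corollary 2$^*$) & One two-sided bound, Equation~\eqref{eq:sandwich}, and Chebyshev's inequality\\[4pt]
Unrolling of the first phase, with four error terms (Corollary 3$^*$ and Lemma 1), and of the second phase, with two error terms & One telescoping sum, Equation~\eqref{eq:key}\\
\bottomrule
\end{tabular}
\caption{The two proofs side by side. A star marks a statement that the earlier proof imports from \citet{du2019} or \citet{arora2019}.}
\label{tab:compare}
\end{table}

\citet{forouzesh2023} go on to approximate the loss on the new labels by $\Psi$, defined as half the sum under the square root in Equation~\eqref{eq:formula}. Their second theorem is a statement about $\Psi$, which we record for completeness.

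\begin{theorem}[\citealp{forouzesh2023}]\label{thm:labels}
Let $\ty$ be uniform on $\{-1,1\}^n$ and independent of $\vy$, which may be fixed or random. Put $\Sigma=\operatorname{Var}\Psi$ and $\mu=\sum_i\E[(\vv_i^T\vy)^2]\,[1-(1-\eta\lambda_i)^k]^2(1-\eta\lambda_i)^{2\tk}$. Then, with probability at least $1-\delta$ over the labels,
\[
\Big|\Psi-\frac{\mu}{2}-\frac12\sum_{i=1}^n(1-\eta\lambda_i)^{2\tk}\Big|\le\sqrt{\frac{\Sigma}{\delta}} .
\]
\end{theorem}

Their proof of it is already short, and Appendix~\ref{app:labels} only puts it in matrix form.

\section{On the Generality of the Result}\label{sec:general}

\textbf{The original hypotheses:} \citet{forouzesh2023} state Equation~\eqref{eq:formula} for
\begin{equation}\label{eq:original}
\kappa=O\!\left(\frac{\epsilon\sqrt\delta\,\lambda_0}{n^{3/2}}\right),\qquad
m=\Omega\!\left(\frac{n^9}{\lambda_0^6\epsilon^2\kappa^2\delta^4}\right),\qquad
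\eta=O\!\left(\frac{\lambda_0}{n^2}\right).
\end{equation}
Take the three implied constants to be $1$, $10^4$ and $1$. Since $\operatorname{tr}\mH=n/2$, we have $\lambda_0\le1/2$, and our conditions on $\kappa$ and $\eta$ follow at once. For $\epsilon\le\epsilon_0:=2\sqrt{n/\delta}$, the width required in \eqref{eq:hyp} is at most $10^4n^5/(\lambda_0^4\kappa^2\epsilon^2\delta^2)$, so our condition on $m$ follows as well.

\textbf{Large tolerances:} The original statement leaves the range of $\epsilon$ implicit. The square root in Equation~\eqref{eq:formula} is at most $2\sqrt n<\epsilon_0$, so a tolerance $\epsilon>\epsilon_0$ exceeds the quantity that the formula predicts. For such $\epsilon$ we can still apply Theorem~\ref{thm:main} with $\epsilon_0$. This requires only $\kappa\le1$, $\eta\le2/n$ and $m\ge2500\,n^4/(\lambda_0^4\kappa^2\delta)$. The last condition follows from \eqref{eq:original} up to $\epsilon=2n^{5/2}/(\lambda_0\delta^{3/2})$. For every $\epsilon$, it follows from the condition $m=\Omega(n^6/(\lambda_0^4\kappa^2\delta^3))$, which the original proof needs in its Corollary~1 and Lemmas~2 and~3. Hence every case established by that proof is covered.

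\textbf{Choice of labels:} The good event in Theorem~\ref{thm:main} does not involve the labels or the times. The new labels need not be random, and both $\ty$ and $k$ may be chosen after observing the network.

\textbf{A single phase:} With $k=0$ and $\ty=\vy$, we recover the formula in Theorem~4.1 of \citet{arora2019}, which is stated there for $m=\Omega(n^7/(\lambda_0^4\kappa^2\delta^4\epsilon^2))$ and $\eta=O(\lambda_0/n^2)$.

\section{Conclusion}
The memorization formula follows from two elementary facts. Near initialization, a gradient step differs from a linear step by a small multiple of the residual norm. The inequality that accumulates these differences also keeps the weights near initialization. We have not tried to optimize the width, and we have not revisited the dependence on the label noise level, which \citet{forouzesh2023} obtain by evaluating the bounds of Theorem~\ref{thm:labels} numerically.

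\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Comparison with Linear Dynamics}
The two-phase formula does not follow from applying the theorem of \citet{arora2019} twice, because the second phase starts from weights that are no longer independent Gaussians and from outputs that are no longer small. \citet{su2019} bound the next residual entrywise between two linear images of the current one, and they transfer a bound on the linear iteration to the network. They use a paired initialization and a finite time horizon, which enters their width condition. \citet{oymakfabian2019} couple gradient descent with a linearized problem for smooth activations, also over a finite horizon. \citet{kuzborskij2022} couple a ReLU network with kernel gradient descent, building on a convergence theorem of the type proved by \citet{du2019}.

\paragraph{Convergence Proofs}
\citet{oymak2019,oymak2020} bound the length of the gradient path by telescoping the decrease of the residual. Our induction is in the same spirit, but it telescopes the distance to the linear recursion. \citet{song2019} sharpen the separate concentration and drift estimates of \citet{du2019}. \citet{nguyen2021} gives a short convergence proof that does not count switching units, for networks whose output layer is also trained. \citet{zhu2026} gives a machine-checked convergence proof for gradient flow with smooth activations. These convergence theorems bound the loss from above, whereas Equation~\eqref{eq:formula} is a two-sided estimate.

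\section{Theoretical Preliminaries}\label{app:prelim}

\subsection{The Linear Recursion}
Since $\operatorname{tr}\mH=n/2$ and $0<\eta\le2/n$, the eigenvalues of $\mA=\mI-\eta\mH$ lie in $[0,1-\eta\lambda_0]$. In particular $\eta\lambda_0\le1$. Solving Equation~\eqref{eq:linear} gives, for $0\le t\le k$ and $s\ge0$,
\begin{equation}\label{eq:solution}
\vg(t)-\vy=-\mA^t\vy,\qquad
\vg(k+s)-\ty=\mA^{s}\vb,\qquad\text{where }\ \vb=(\mI-\mA^k)\vy-\ty .
\end{equation}
We have $\norm{\vy}\le\sqrt n$ and $\norm{\vb}\le2\sqrt n$, and therefore
\begin{equation}\label{eq:linsum}
\eta\sum_{t\ge0}\norm{\vg(t)-\vu(t)}\le\eta\,\big(\norm{\vy}+\norm{\vb}\big)\sum_{s\ge0}(1-\eta\lambda_0)^s\le\frac{3\sqrt n}{\lambda_0}.
\end{equation}

\subsection{One Gradient Step}
For $\rho>0$, call $\mW$ \emph{$\rho$-close} if $\norm{\vw_r-\vw_r(0)}\le\kappa\rho$ for every $r$.

\begin{lemma}\label{lem:step}
Fix $\rho>0$. With probability at least $1-n^2/(2m\rho^2)$ over $\mW(0)$, the following holds for all targets and all $t$. If $\mW(t)$ and $\mW(t+1)$ are $\rho$-close, then
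\[
\norm{\vf(t+1)-\vf(t)+\eta\mH\ve(t)}\le2n\rho\,\eta\norm{\ve(t)} .
\]
\end{lemma}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
Write $z_{ri}(t)=\vw_r(t)^T\vx_i$, and define the proportions
\[
Q^-_{ij}=\frac1m\,\#\big\{r:\ z_{ri}(0),\,z_{rj}(0)>\kappa\rho\big\},\qquad
Q^+_{ij}=\frac1m\,\#\big\{r:\ z_{ri}(0),\,z_{rj}(0)\ge-\kappa\rho\big\}.
\]
Each $z_{ri}(0)/\kappa$ is standard normal, with density below $1/2$. Moving one threshold from $0$ to $\pm\kappa\rho$ thus changes a probability by at most $\rho/2$, so $|\E Q^\pm_{ij}-q_{ij}|\le\rho$. Each $Q_{ij}^\pm$ is an average of $m$ independent indicators and has variance at most $1/(4m)$. By Chebyshev's inequality and a union bound over these $2n^2$ variables, with probability at least $1-n^2/(2m\rho^2)$,
\begin{equation}\label{eq:event}
|Q^\pm_{ij}-q_{ij}|\le2\rho\qquad\text{for all } i,j .
\end{equation}
Assume that this event occurs.

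Let $c_{ri}\in[0,1]$ be the slope of the chord of $\sigma$ between $z_{ri}(t)$ and $z_{ri}(t+1)$, with $c_{ri}=\ind\{z_{ri}(t)\ge0\}$ if the two points coincide. By Equation~\eqref{eq:gd} and $a_r^2=1$,
\[
f_i(t+1)-f_i(t)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,c_{ri}\,\vx_i^T\big(\vw_r(t+1)-\vw_r(t)\big)
=-\eta\sum_{j=1}^n\mK_{ij}\,e_j(t),
\]
where
\[
\mK_{ij}=Q_{ij}\,\vx_i^T\vx_j,\qquad Q_{ij}=\frac1m\sum_{r=1}^m c_{ri}\,\ind\{z_{rj}(t)\ge0\}.
\]
Every summand of $Q_{ij}$ lies in $[0,1]$. By closeness, each pre-activation at times $t$ and $t+1$ is within $\kappa\rho$ of its initial value. If $r$ is counted in $Q^-_{ij}$, then $z_{ri}(t)$, $z_{ri}(t+1)$ and $z_{rj}(t)$ are all positive, and the summand is $1$. If $r$ is not counted in $Q^+_{ij}$, then either $z_{ri}(t)$ and $z_{ri}(t+1)$ are both negative or $z_{rj}(t)$ is negative, and the summand is $0$. Hence
\begin{equation}\label{eq:sandwich}
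Q^-_{ij}\le Q_{ij}\le Q^+_{ij}.
\end{equation}
By \eqref{eq:event} and $\abs{\vx_i^T\vx_j}\le1$, every entry of $\mK-\mH$ is at most $2\rho$ in absolute value. Thus $\norm{\mK-\mH}\le2n\rho$, and the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Set
\[
L=\frac{3\sqrt n+\epsilon}{\lambda_0}\ge\epsilon,\qquad \rho=\frac{\epsilon}{4nL}.
\]
The width condition in \eqref{eq:hyp} says exactly that $\sqrt{n/m}\,L\le\kappa\rho$. The event of Lemma~\ref{lem:step} therefore fails with probability at most $n\kappa^2/(2L^2)\le\delta/8$. Because the signs $a_r$ are independent and centered, $\E\norm{\vf(0)}^2=\sum_i\E\,\sigma(\vw_1(0)^T\vx_i)^2=n\kappa^2/2$. By Markov's inequality, $\norm{\vf(0)}\le\epsilon/2$ fails with probability at most $2n\kappa^2/\epsilon^2\le\delta/2$. Fix an initialization for which both events occur, and fix any $\vy$, $\ty$ and $k$.

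Let $\vD(t)=\vf(t)-\vg(t)$. We show by induction on $t$ that
\begin{equation}\label{eq:induction}
\eta\sum_{s<t}\norm{\ve(s)}\le L .
\end{equation}
For $t=0$ the sum is empty. Suppose that \eqref{eq:induction} holds for some $t\ge0$. By Equation~\eqref{eq:gd}, step $s$ moves each $\vw_r$ by at most $\eta\sum_j\abs{e_j(s)}/\sqrt m\le\sqrt{n/m}\,\eta\norm{\ve(s)}$. Since $\sqrt{n/m}\,L\le\kappa\rho$, all of $\mW(0),\dots,\mW(t)$ are $\rho$-close, and Lemma~\ref{lem:step} applies to every step $s<t$. Equation~\eqref{eq:linear} gives $\vD(s+1)-\mA\vD(s)=\vf(s+1)-\vf(s)+\eta\mH\ve(s)$, so
\[
\norm{\vD(s+1)}\le(1-\eta\lambda_0)\norm{\vD(s)}+2n\rho\,\eta\norm{\ve(s)}\qquad(s<t).
\]
Summing over $s<t$, we obtain
\begin{equation}\label{eq:key}
\norm{\vD(t)}+\eta\lambda_0\sum_{s<t}\norm{\vD(s)}\ \le\ \norm{\vf(0)}+2n\rho L\ \le\ \epsilon .
\end{equation}
As $\eta\lambda_0\le1$, this implies $\eta\sum_{s\le t}\norm{\vD(s)}\le\epsilon/\lambda_0$. Now $\ve(s)=\vD(s)+\big(\vg(s)-\vu(s)\big)$, so Equation~\eqref{eq:linsum} yields
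\[
\eta\sum_{s\le t}\norm{\ve(s)}\le\frac{\epsilon}{\lambda_0}+\frac{3\sqrt n}{\lambda_0}=L ,
\]
which is \eqref{eq:induction} for $t+1$.

Hence \eqref{eq:key} holds for every $t$, and in particular $\norm{\vf(t)-\vg(t)}\le\epsilon$. Taking $t=k+\tk$ and using Equation~\eqref{eq:solution}, we find that $\lVert\vf(k+\tk)-\ty\rVert$ is within $\epsilon$ of $\lVert\mA^{\tk}\vb\rVert$. Written in the basis $\vv_1,\dots,\vv_n$, the latter is the square root in Equation~\eqref{eq:formula}.
\end{proof}

\section{Proof of Theorem~\ref{thm:labels}}\label{app:labels}
\begin{proof}
We have $2\Psi=\lVert\mA^{\tk}(\mI-\mA^k)\vy-\mA^{\tk}\ty\rVert^2$. The vector $\ty$ is independent of $\vy$, with mean zero and covariance $\mI$. The cross term therefore has mean zero, and $2\,\E\Psi=\mu+\operatorname{tr}\mA^{2\tk}$. Chebyshev's inequality for $\Psi$ gives the claim.
\end{proof}

\end{document}
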